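# Sampling using only the regeneration rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive Restore process interacts with a target density $\pi$ only through the partial regeneration rate $\tilde\kappa=\Delta\pi/(2\pi)$. We ask whether evaluations of this function allow any algorithm to sample $\pi$ in high dimension. They do for every log-concave target with Lipschitz score. A Gibbs sampler built from killed and regenerated Brownian bridges has polynomial cost, with no warm start and no convexity or quantitative smoothness of the rate. The proof does not bound a mixing time. It shows that every locally stationary law of the path has approximately the correct marginal at one end. The result is sharp: if the curvature of $-\log\pi$ may fall to $-\delta$, for any $\delta>0$, exponentially many evaluations are needed, even under a dimension-free Poincaré inequality. We also deduce that such log-concave densities, when they are ground states of Schrödinger operators, can be sampled classically in polynomial time from the potential alone.

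## 1. Introduction

A Monte Carlo method for computing expectations under a density $\pi\propto e^{-U}$ on $\mathbb R^d$ needs some way of interrogating $\pi$. Random-walk Metropolis evaluates $U$, and Langevin algorithms evaluate $\nabla U$. With either kind of access, smooth log-concave targets can be sampled at a cost polynomial in $d$ (Lovász and Vempala, 2007; Dalalyan, 2017).

A more recent family of methods runs a Brownian motion and corrects it by killing. It includes ScaLE (Pollock et al., 2020) and the Restore sampler (Wang et al., 2021), both driven by the function
$$\tilde\kappa=\frac{\Delta\pi}{2\pi}=\frac12\left(|\nabla U|^2-\Delta U\right).\tag{1}$$
Standard Restore also evaluates the density itself. The adaptive Restore process of McKimm et al. (2022) removes that dependence, so that it uses nothing about the target except $\tilde\kappa$.

McKimm et al. prove convergence in fixed dimension and give a formal argument that their strategy is well placed against the curse of dimensionality. They also report slow convergence when $d=25$. This raises a question which comes before the design of any particular algorithm: *can $\pi$ be sampled using polynomially many evaluations of $\tilde\kappa$, and nothing else?*

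Recovering $\nabla U$ from (1) means solving a nonlinear partial differential equation in $d$ variables. Moreover, $\tilde\kappa$ can have exponentially many local minima when $U$ is strongly convex. Wang et al. (2019) showed that the killed process, conditioned on survival, converges at the rate of a Langevin diffusion, and they anticipated good behaviour on log-concave targets. That result does not account for the cost of the conditioning.

In this article we show that log-concavity decides the question. Suppose that $-\delta I\le\nabla^2U\le I$ and $\pi[|x|^2]\le D^2$. If $\delta=0$, total variation error $\epsilon$ can be attained at a cost polynomial in $D/\epsilon$ (Theorem 4.9); here $d\le D^2$ automatically. If $0<\delta\le1$, some targets with $D^2=O(d/\delta)$ require exponentially many evaluations in $d$ (Theorem 5.2). These targets have bounded Poincaré constant, so gradient methods sample them in polynomial time (Chewi et al., 2022). The degree of our polynomial is in the thousands, so the positive result concerns tractability and is not a practical recommendation.

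A secondary contribution concerns Schrödinger operators, since (1) says that $\pi$ is the ground state of $-\frac12\Delta+\tilde\kappa$. We obtain a polynomial guarantee for path-integral Monte Carlo which assumes log-concavity of the ground state rather than convexity of the potential.

Section 2 reviews Restore and fixes the model of computation. Section 3 introduces the sampler, and Section 4 proves its validity. Section 5 contains examples, including the lower bound, and Section 6 concludes.

## 2. The Restore process and its rate

### 2.1. Standard and adaptive regeneration

A standard Restore process follows a Brownian motion and, at rate $\tilde\kappa+C\mu/\pi$, restarts from a fixed distribution $\mu$. An adaptive Restore process restarts at the minimal rate $\kappa^+=\tilde\kappa\vee0$. It draws its new position from a mixture of an initial distribution $\mu_0$ and a cloud of stored particles. It adds its current position to the cloud at rate $\kappa^-=(-\tilde\kappa)\vee0$. Both kinds of event are simulated by Poisson thinning, which evaluates $\tilde\kappa$ at finitely many points.

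### 2.2. Rate-only samplers

Let $\mathcal C(\delta,D)$ be the class of probability densities $\pi\propto e^{-U}$ with $U\in C^2(\mathbb R^d)$ and
$$-\delta I\le\nabla^2U\le I,\qquad \pi[|x|^2]\le D^2 .$$
Any other upper bound on the Hessian reduces to this one by rescaling space.

A *rate-only sampler* is a randomised algorithm which knows the class, evaluates $\tilde\kappa$ at adaptively chosen points, and returns a point of $\mathbb R^d$. Once $\mu_0$ and the tuning constants are fixed, adaptive Restore is such a sampler, whatever rule it uses to forget particles. Cost counts evaluations, real arithmetic operations and standard random variables.

We write $\mathbb B(r)$ for the closed ball of radius $r$ about the origin. Distances between laws are in total variation. All constants implied by $O(\cdot)$ are absolute.

## 3. Regenerating pieces of a path

Adaptive Restore stores an unordered cloud of particles, and never moves a particle once it is stored. We store a chain of particles along a single Brownian path, and repeatedly regenerate short pieces of that path.

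### 3.1. The sampler

Let $t_i=ih$ for $0\le i\le n$, with $nh=T$. The state is a chain $\mathbf x=(x_0,\dots,x_n)$ of points in $\mathbb R^d$. Two fixed particles $x_{-1}=x_{n+1}=0$ are placed at times $t_{-1}=-1/\beta$ and $t_{n+1}=T+1/2$. The killing rate is
$$k(x)=\tilde\kappa(x)-\tilde\kappa(0)+D^2+\tfrac a2|x|^2 .\tag{2}$$

> **Algorithm 1.**
> 1. Draw $x_0\sim\mathcal N(0,\beta^{-1}I)$, then $x_{i+1}\sim\mathcal N(x_i,hI)$ for $0\le i<n$. Draw $M$ uniformly from $\{0,\dots,N-1\}$.
> 2. Repeat $M$ times:
>    - Draw $i$ uniformly from $\{0,\dots,n\}$.
>    - Run a Brownian bridge from $(t_{i-1},x_{i-1})$ to $(t_{i+1},x_{i+1})$, killed during $[0,T]$ at rate $k\wedge\mathcal K$. Whenever it is killed, start a new bridge with the same endpoints.
>    - Replace $x_i$ by the position at time $t_i$ of the first surviving bridge.
> 3. Return $x_0$.

Killing is simulated by thinning a Poisson process of rate $\mathcal K$, so there is no time discretisation.

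### 3.2. Choice of parameters

Given $\epsilon\in(0,1)$, put $\Lambda=\lceil C_0D/\epsilon\rceil$, where $C_0$ is a large absolute constant, and
$$\begin{gathered}\beta=\Lambda^{-3},\qquad a=\Lambda^{-38},\qquad T=\Lambda^{40},\qquad R=T^2,\\ h=T^{-5},\qquad n=T^6,\qquad \mathcal K=15R^2,\qquad N=T^{60}.\end{gathered}\tag{3}$$
To make the cost deterministic, we stop and return $0$ if the number of bridges plus evaluations exceeds $\Lambda N$. The exponents are chosen for ease of checking.

### 3.3. Connections with path-integral Monte Carlo

The ingredients of Algorithm 1 are classical. Reading a ground state from the end of a long Feynman–Kac path is the variational path-integral method of physics (Ceperley, 1995). Rejection sampling of bridges by thinning is the exact algorithm of Beskos, Papaspiliopoulos and Roberts (2006). What is new here is the guarantee.

If the potential is convex, then the path law is log-concave, and so is the ground state (Brascamp and Lieb, 1976). Convex potentials are also the setting of the quantum algorithms of Papageorgiou and Petras (2013) and Lee (2025). For spin systems, classical guarantees are known given a guiding state (Bravyi, 2015), while a spectral gap alone does not make path-integral Monte Carlo mix (Hastings, 2013). Herman et al. (2025) observe that $U$ may be much better behaved than the potential, but that computing $U$ amounts to solving the eigenvalue problem. We know of no published polynomial guarantee for general log-concave ground states given only the potential, even when $U$ is strongly convex.

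## 4. Theory

Throughout this section $\pi\in\mathcal C(0,D)$, and $\Lambda$ exceeds a sufficiently large absolute constant.

### 4.1. Outline of the argument and related work

The invariant law of the Gibbs sampler need not be log-concave, and we do not prove that the sampler approaches it in polynomial time. However, entropy can decrease appreciably for only polynomially many steps. After a random number of steps, the density of the chain with respect to its invariant law is therefore nearly constant locally. This notion of *local stationarity* is taken from Balasubramanian et al. (2022) and Liu et al. (2024).

Our main step is to show that local stationarity determines the law of $x_0$. A locally stationary path is a Langevin diffusion with an extra drift, in the sense of Föllmer (1985) and Lehec (2013). We compute this drift by the Clark–Ocone formula, in the manner of Capitaine, Hsu and Ledoux (1997). Convexity of $U$ forces an extra drift that is appreciable at time $0$ to grow exponentially along the path. Since it is only polynomially large at time $T$, it must be small at time $0$.

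### 4.2. Log-concave setting

An integrable log-concave density decays exponentially, so we may normalise $\min U=0$ and integrate by parts freely.

**Lemma 4.1.** *We have $d\le D^2$ and, for all $x$,*
$$\begin{gathered}|\nabla U(x)|\le D+|x|,\qquad \tfrac12|\nabla U(x)|^2\le U(x)\le D^2+|x|^2,\\ x\cdot\nabla U(x)\ge U(x)-\tfrac12D^2,\qquad |x|\le8D\,(d+U(x)).\end{gathered}$$
*Consequently $0\le k(x)\le3(D^2+|x|^2)$.*

*Proof.* Integration by parts gives $\pi[\nabla U]=0$, $\pi[x\cdot\nabla U]=d$ and $\pi[|\nabla U|^2]=\pi[\Delta U]\le d$. Thus $d\le D\sqrt d$ by Cauchy–Schwarz. Also $|\nabla U(0)|\le D$, because $\nabla U$ is 1-Lipschitz with mean zero. The lower bound on $U$ follows from $0\le U(x-\nabla U(x))\le U(x)-\frac12|\nabla U(x)|^2$.

Let $x^*$ minimise $U$. Averaging $0\ge U(x)+\nabla U(x)\cdot(x^*-x)$ gives $\pi[U]\le d$. Averaging $U(0)\le U(x)-x\cdot\nabla U(x)+|x|^2/2$ then gives $U(0)\le D^2/2$. This yields the upper bound on $U$ and, by convexity, the bound on $x\cdot\nabla U$.

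Next put $s=1/(2d+2U(x))$ and $\mathbb B=\mathbb B(2D)$, so that $\pi(\mathbb B)\ge3/4$. Since $U$ is convex and nonnegative,
$$\pi((1-s)\mathbb B+sx)\ge(1-s)^de^{-sU(x)}\pi(\mathbb B)\ge3/8 .$$
Hence $(1-s)\mathbb B+sx$ meets $\mathbb B$, and $s|x|\le4D$.

The bounds on $k$ follow from $-d/2\le\tilde\kappa(x)\le\frac12(D+|x|)^2$. ∎

### 4.3. Local stationarity of the chain

Let $\mathbf W$ be the law of Brownian motion on $[0,T]$ with $X_0\sim\mathcal N(0,\beta^{-1}I)$. Define the probability measure
$$\mathbf P=Z^{-1}\exp\left(-\int_0^Tk(X_t)\,dt-|X_T|^2\right)\mathbf W,\qquad Z\le1 .$$
Let $w$ and $\rho$ be the densities of $(X_{t_0},\dots,X_{t_n})$ under $\mathbf W$ and $\mathbf P$. Then
$$\rho(\mathbf x)=Z^{-1}w(\mathbf x)\,e^{-|x_n|^2}\prod_{i=0}^{n-1}m(x_i,x_{i+1}),\tag{4}$$
where $m(x,y)$ is the probability that a bridge from $x$ to $y$ of duration $h$ survives killing at rate $k$. If $x,y\in\mathbb B(r)$ with $r\ge D$, the expected rate along this bridge is at most $9r^2$ at each time. By Jensen's inequality,
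$$e^{-9hr^2}\le m(x,y)\le1 .\tag{5}$$
Write $\|\cdot\|$ for the norm of $L^2(\rho)$, and $E_i$ for conditional expectation under $\rho$ given $(x_j)_{j\ne i}$. Put $\mathcal B(r)=\mathbb B(r)^{n+1}$ and $H=\Lambda^{85}$.

**Lemma 4.2.** *We have $Z\ge e^{-H}$. The law of the final chain in Algorithm 1 is within $O(1/\Lambda)$ of a probability density $\phi^2\rho$, where $\phi\ge0$ is bounded and*
$$\sum_{i=0}^n\|\phi-E_i\phi\|^2\le\frac{(n+1)H}{N},\qquad\int_{\mathcal B(R-1)^c}\phi^2\rho\le e^{-T}.$$

*Proof.* By Doob's inequality, the initial chain lies in $\mathcal B(\Lambda^{22})$ except with probability $2dT\Lambda^{-44}\le2\Lambda^{-2}$. Condition on this event, and let $f_0\rho$ be the resulting initial law. By (4) and (5),
$$f_0\le2Z\exp(10\Lambda^{84})\le Ze^H .$$
Integrating against $\rho$ gives $Z\ge e^{-H}$.

Consider first the algorithm without truncation or early stopping. The measure proportional to $e^{-|X_T|^2}\mathbf W$ is the law on $[0,T]$ of a Brownian bridge from $(t_{-1},0)$ to $(t_{n+1},0)$. Each update is therefore a rejection sampler for the conditional law of $x_i$ under $\rho$. After $j$ updates the law is $f_j\rho$, where
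$$f_{j+1}=\frac1{n+1}\sum_iE_if_j .$$
In particular $f_j\le Ze^H$, so $f_j\rho\le e^Hw$. The Gaussian maximal inequality, applied to each coordinate, gives
$$\int_{\mathcal B(R-1)^c}f_j\rho\le2d\exp\left(H-\frac{(R-1)^2}{4dT}\right)\le e^{-T}.\tag{6}$$

Let $\operatorname{Ent}f=\int f\log f\,\rho$. Relative entropy dominates squared Hellinger distance, so
$$\operatorname{Ent}f-\operatorname{Ent}E_if=\int f\log\frac f{E_if}\,\rho\ge\big\|\sqrt f-\sqrt{E_if}\big\|^2\ge\big\|\sqrt f-E_i\sqrt f\big\|^2 .$$
By convexity of entropy, telescoping, and $\operatorname{Ent}f_0\le H$,
$$\sum_{j<N}\sum_i\big\|\sqrt{f_j}-E_i\sqrt{f_j}\big\|^2\le(n+1)H .$$
Each summand is a convex functional of $f_j$, because $(s,t)\mapsto(\sqrt s-\sqrt t)^2$ is convex. Thus $\phi^2=N^{-1}\sum_{j<N}f_j$ satisfies both required bounds.

It remains to restore truncation and stopping. Under the truncated rate, each bridge survives with probability at least $e^{-2h\mathcal K}\ge1/2$, and needs at most $2h\mathcal K\le1/2$ evaluations on average. Early stopping therefore has probability $O(1/\Lambda)$.

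Truncation has no effect inside $\mathbb B(2R)$. Take a bridge with endpoints in $\mathbb B(R)$. While it is exposed to killing, its deviation from its mean has the form $B_s-(s/s_0)B_{s_0}$ with $s\le2h\le s_0$, for a standard Brownian motion $B$ (reverse time if $i=0$). It thus leaves $\mathbb B(2R)$ during this period with probability at most $e^{-T}$. Together with (6), this shows that truncation changes the run with probability at most $3Ne^{-T}$. ∎

To replace $\phi$ by a differentiable function, we need a modulus of continuity for $\rho$. Averaging over bridges supplies one, although none is assumed for $\tilde\kappa$.

**Lemma 4.3.** *Let $\ell=T^{-14}$. If $\mathbf x\in\mathcal B(R)$ and $\mathbf z\in\mathcal B(\ell)$, then $\rho(\mathbf x)\le2\rho(\mathbf x+\mathbf z)$.*

*Proof.* The logarithm of each Gaussian factor in (4) changes by $O(R\ell/h)=O(T^{-7})$.

For a factor $m$, put $s=T^{-11}$. Switching off killing outside $[s,h-s]$ changes $m$ by $O(sR^2)=O(T^{-7})$. Moving the endpoints adds to the bridge an affine function of norm at most $\ell$. On $[s,h-s]$ this agrees with a piecewise affine function $g$ satisfying $g(0)=g(h)=0$ and $\int|\dot g|^2\le4\ell^2/s$. By the Cameron–Martin formula and Pinsker's inequality, the two bridge laws on $[s,h-s]$ are within distance $\ell/\sqrt s\le T^{-7}$.

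Since $m\ge1/2$ by (5), $\log m$ also changes by $O(T^{-7})$. There are $O(T^6)$ factors in all. ∎

**Proposition 4.4.** *The law of the final chain is within $O(1/\Lambda)$ of a probability density $\psi^2\rho$, where $\psi$ is positive, $C^1$, constant outside a compact set, and*
$$\|\nabla\psi\|^2\le T^{-8},\qquad\int|x_n|^2\psi^2\rho\le2T^4 .\tag{7}$$

*Proof.* Fix $\mathbf z\in\mathcal B(\ell)$, and move from $\mathbf x$ to $\mathbf x+\mathbf z$ one particle at a time. Moving particle $i$ leaves $E_i\phi$ unchanged, so the increment of $\phi$ is a difference of two values of $\phi-E_i\phi$. Cauchy–Schwarz and Lemmas 4.2 and 4.3 give
$$\int_{\mathcal B(R)}(\phi(\mathbf x+\mathbf z)-\phi(\mathbf x))^2\rho(\mathbf x)\,d\mathbf x\le8(n+1)\sum_i\|\phi-E_i\phi\|^2\le T^{-45}.\tag{8}$$

Let $\omega$ be the product of $d(n+1)$ copies of a fixed smooth bump density of finite Fisher information, each rescaled to $[-\ell/\sqrt d,\ell/\sqrt d]$. It is supported in $\mathcal B(\ell)$, and
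$$\int|\nabla\omega|^2/\omega=O(d^2n/\ell^2)\le T^{35}.$$
Put $\bar\phi(\mathbf x)=\int\phi(\mathbf x+\mathbf z)\omega(\mathbf z)\,d\mathbf z$. Then $\nabla\bar\phi(\mathbf x)=-\int(\phi(\mathbf x+\mathbf z)-\phi(\mathbf x))\nabla\omega(\mathbf z)\,d\mathbf z$, so (8) and Cauchy–Schwarz yield
$$\|1_{\mathcal B(R)}(\bar\phi-\phi)\|\le T^{-22},\qquad\|1_{\mathcal B(R)}\nabla\bar\phi\|\le T^{-5}.$$

Choose a smooth cutoff $0\le\chi\le1$, equal to $1$ on $\mathcal B(R-1)$ and $0$ outside $\mathcal B(R)$, with $|\nabla\chi|\le2\sqrt{n+1}$. Set $\psi=c(\chi\bar\phi+T^{-2})$, with $c$ chosen so that $\|\psi\|=1$.

We have $\|\chi\bar\phi-\phi\|\le T^{-22}+e^{-T/2}$. Hence $c=1+O(T^{-2})$ and $\|\psi-\phi\|=O(T^{-2})$. The last norm bounds the distance between $\psi^2\rho$ and $\phi^2\rho$. Also
$$\|\nabla\psi\|\le2T^{-5}+4\sqrt{n+1}\,(T^{-22}+e^{-T/2})\le T^{-4}.$$
Finally, $\int|x_n|^2\rho\le\log\int e^{|x_n|^2}\rho\le-\log Z\le H$. Therefore $\int|x_n|^2\psi^2\rho\le R^2+4T^{-4}H\le2T^4$. ∎

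### 4.4. Forward–backward system

Fix any $\psi$ with the properties in Proposition 4.4, and let $\mathbf Q=\psi^2(X_{t_0},\dots,X_{t_n})\,\mathbf P$. Expectations are now under $\mathbf Q$ unless stated otherwise, and $(\mathcal F_t)$ is the completed filtration of $X$.

Let $\pi_\beta\propto\pi e^{-\beta|x|^2/2}$, and let $\mathbf L$ be the law of the Langevin diffusion
$$dX_t=-\nabla U(X_t)\,dt+dB_t,\qquad X_0\sim\pi_\beta .$$
Girsanov's theorem and Itô's formula give $d\mathbf L/d\mathbf W\propto\exp(-U(X_T)-\int_0^T\tilde\kappa(X_t)\,dt)$. Thus $\mathbf Q=F\,\mathbf L$, where
$$F\propto\psi^2\exp\left(U(X_T)-|X_T|^2-\frac a2\int_0^T|X_t|^2dt\right).$$
The rate $\tilde\kappa$ has cancelled. By Lemma 4.1, $F$ is positive and bounded, so $\sup_t|X_t|$ has all moments under $\mathbf Q$.

Put $A_t=\nabla^2U(X_t)$. For $t\le s$, define $J_{t,s}$ by $\partial_sJ_{t,s}=-A_sJ_{t,s}$ and $J_{t,t}=I$. Since $A_s\ge0$, its operator norm is at most $1$. Since $0\le A_s\le I$, we also have $|A_sv|^2\le v^\top A_sv$ for every vector $v$.

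**Lemma 4.5.** *There are a $\mathbf Q$-Brownian motion $\tilde B$ and adapted processes $v,e,\Gamma$ such that*
$$\begin{aligned}dX_t&=(-\nabla U(X_t)+v_t+e_t)\,dt+d\tilde B_t,\\ dv_t&=(A_tv_t+aX_t)\,dt+\Gamma_t\,d\tilde B_t .\end{aligned}\tag{9}$$
*The variables $\sup_t|v_t|^2$ and $\int_0^T|\Gamma_t|^2dt$ are integrable, where $|\Gamma|$ is the Hilbert–Schmidt norm, and*
$$\mathbb E|e_t|^2\le8T^{-2}\quad(0\le t\le T),\qquad\mathbb E|v_T|^2=O(T^4).$$
*If $g\pi_\beta$ is the law of $X_0$, then $\nabla\log g(X_0)=v_0+e_0$.*

*Proof.* The Langevin drift is $C^1$ with bounded derivative. Hence, under $\mathbf L$, the Malliavin derivative of the solution is $\mathcal D_tX_s=J_{t,s}1_{t\le s}$, and its derivative in the starting point is $J_{0,s}$ (Nualart, 2006, Chapter 2). By the chain rule, $\mathcal D_tF=F(\xi_t+\zeta_t)$, where
$$\begin{aligned}\xi_t&=J_{t,T}^\top(\nabla U(X_T)-2X_T)-a\int_t^TJ_{t,s}^\top X_s\,ds,\\ \zeta_t&=2\sum_{i:\,t_i\ge t}J_{t,t_i}^\top\frac{\nabla_i\psi}{\psi}.\end{aligned}$$
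Their suprema over $t$ have all moments under both measures. Put $v_t=\mathbb E[\xi_t\mid\mathcal F_t]$ and $e_t=\mathbb E[\zeta_t\mid\mathcal F_t]$.

The Clark–Ocone formula, applied conditionally on $X_0$, says that the martingale $F_t=\mathbb E_{\mathbf L}[F\mid\mathcal F_t]$ satisfies
$$dF_t=\mathbb E_{\mathbf L}[\mathcal D_tF\mid\mathcal F_t]\cdot dB_t=F_t\,(v_t+e_t)\cdot dB_t .$$
Girsanov's theorem gives the first equation in (9). Differentiating $g(x)=\mathbb E_{\mathbf L}[F\mid X_0=x]$ gives the formula for $\nabla\log g$.

Since $\partial_tJ_{t,s}=J_{t,s}A_t$, we have $\dot\xi_t=A_t\xi_t+aX_t$. Therefore $v_t-\int_0^t(A_sv_s+aX_s)\,ds$ is a square-integrable $\mathbf Q$-martingale. The martingale representation property is preserved by an equivalent change of measure, which gives $\Gamma$. Doob's inequality controls $\sup_t|v_t|$.

Finally, (7) gives $\mathbb E|\zeta_t|^2\le4(n+1)T^{-8}\le8T^{-2}$. It also gives the bound on $v_T$, because $|v_T|\le D+3|X_T|$. ∎

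*Remark.* If $\nabla^2U\ge\alpha I$ with $\alpha>0$, and $a=0$, then $|\xi_0|\le e^{-\alpha T}|\xi_T|$, so $v_0$ is immediately small. The next subsection replaces this contraction when $U$ is merely convex. That is the purpose of the term $\frac a2|x|^2$ in (2).

### 4.5. Growth of the extra drift

We first show that a Langevin diffusion cannot stay confined while feeling no curvature in some direction.

**Lemma 4.6.** *Let $X$ solve $dX_t=(-\nabla U(X_t)+v)\,dt+dB_t$ from a fixed point, with $v$ constant. Let $\theta$ be a unit vector and $r,s>0$. If the event*
$$\mathcal G=\left\{|X_s|\le r,\ \int_0^s|A_t\theta|\,dt\le\tfrac12\right\}$$
*has probability at least $5/6$, then $s\le64r^2$.*

*Proof.* Choose $f\in C^1(\mathbb R)$ with $|f|\le2r$, $0\le f'\le1$, and $f'=1$ on $[-r,r]$. Under the law of this diffusion, Gaussian integration by parts gives
$$\mathbb E[f(\theta\cdot X_s)\,\theta\cdot B_s]=\mathbb E\left[f'(\theta\cdot X_s)\int_0^s\theta^\top J_{t,s}\theta\,dt\right].$$
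The left side is at most $2r\sqrt s$. The quantity
$$\theta^\top J_{t,s}\theta=1-\int_t^s(A_q\theta)^\top J_{t,q}\theta\,dq$$
is at least $1/2$ on $\mathcal G$, and at least $-1$ always. The right side is therefore at least $(\frac5{12}-\frac16)s=s/4$. ∎

Returning to (9), put $S=\Lambda^7$, $\eta=\Lambda^{-3}$, and
$$\Theta_t=v_t^\top A_tv_t+|\Gamma_t|^2+a^2|X_t|^2+|e_t|^2 .$$

**Lemma 4.7.** *For $t\le T-S$, almost surely on $\{|v_t|\ge\eta\}$,*
$$\mathbb E\left[\int_t^{t+S}\left(\tfrac12\Theta_s+aU(X_s)\right)ds\;\middle|\;\mathcal F_t\right]\ge6aD^2S .$$

*Proof.* Work under a regular conditional law given $\mathcal F_t$, and shift time so that $t=0$. Suppose that $|v_0|\ge\eta$ and the inequality fails. Then
$$\mathbb E\int_0^S\Theta_s\,ds\le12aD^2S,\qquad\mathbb E\int_0^SU(X_s)\,ds\le6D^2S .\tag{10}$$
By (9) and Cauchy–Schwarz, for $s\le S$,
$$\mathbb E|v_s-v_0|^2\le3S\,\mathbb E\int_0^S\Theta_q\,dq\le36aD^2S^2 .$$
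Since $D\le\Lambda$, it follows that
$$\mathbb E\int_0^S|v_s+e_s-v_0|^2ds=O(aD^2S^3)=O(\Lambda^{-15}).\tag{11}$$
Let $\theta=v_0/|v_0|$. Then $|A_s\theta|^2\le2\eta^{-2}(v_s^\top A_sv_s+|v_s-v_0|^2)$, so
$$\mathbb E\left(\int_0^S|A_s\theta|\,ds\right)^2=O(S\eta^{-2}\Lambda^{-15})=O(\Lambda^{-2}).$$
By (10), some $s\in[S/2,S]$ has $\mathbb EU(X_s)\le12D^2$. Lemma 4.1 then gives $\mathbb E|X_s|\le104D^3$. With this $s$ and $r=1040D^3$, the event $\mathcal G$ has probability at least $9/10-O(\Lambda^{-2})$.

Adding an adapted drift $b$ to Brownian motion produces a law whose relative entropy with respect to Wiener measure is at most $\frac12\mathbb E\int|b|^2$ (Lehec, 2013). Apply this with $b_s=v_s+e_s-v_0$, and then apply the solution map of the equation in Lemma 4.6 with $v=v_0$. By (11) and Pinsker's inequality, the law of $X$ on $[0,S]$ is within $O(\Lambda^{-7})$ of the law of that diffusion.

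Thus $\mathcal G$ has probability at least $5/6$ for that diffusion. Lemma 4.6 gives $s\le64r^2=O(\Lambda^6)$, which contradicts $s\ge\Lambda^7/2$. ∎

**Proposition 4.8.** *The law of $X_0$ under $\mathbf Q$ is within $O(1/\Lambda)$ of $\pi$.*

*Proof.* Define
$$Y_t=|v_t|^2+a\,v_t\cdot X_t-a|X_t|^2 .$$
Then
$$\tfrac12|v_t|^2-2a|X_t|^2\le Y_t\le2|v_t|^2 .\tag{12}$$
The local martingale part of $Y$ is a martingale, by Lemma 4.5 and the Burkholder–Davis–Gundy inequality. By (9), the drift of $Y$ is
$$\begin{aligned}&2v^\top Av+|\Gamma|^2+a^2|X|^2+a|v|^2+2aX\cdot\nabla U-ad\\&\qquad+a\left(X^\top Av+\operatorname{tr}\Gamma-v\cdot\nabla U+v\cdot e-2X\cdot e\right).\end{aligned}$$
The five terms on the second line are bounded in absolute value by, respectively,
$$\begin{gathered}v^\top Av+\tfrac{a^2}4|X|^2,\qquad\tfrac12|\Gamma|^2+\tfrac12a^2d,\qquad\tfrac a2|v|^2+aU,\\ \tfrac a4|v|^2+|e|^2,\qquad\tfrac{a^2}4|X|^2+4|e|^2 .\end{gathered}$$
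Also $2X\cdot\nabla U\ge2U-D^2$ and $d\le D^2$. Using (12), the drift is at least
$$\tfrac a8Y+\left(\tfrac12\Theta+aU\right)-3aD^2-6|e|^2 .\tag{13}$$

Let $\sigma$ be the first multiple of $S$ at which $|v|<\eta$, or $T$ if there is none. Note that $T/S$ is an integer. Put $\tilde Y_t=e^{-at/8}Y_t$. Since $e^{-aS/8}\ge1/2$, (13) and Lemma 4.7 show that, on $\{\sigma>jS\}$,
$$\mathbb E\big[\tilde Y_{(j+1)S}-\tilde Y_{jS}\mid\mathcal F_{jS}\big]\ge-6\,\mathbb E\left[\int_{jS}^{(j+1)S}|e_t|^2dt\;\middle|\;\mathcal F_{jS}\right].$$
Summing over $j$ and using $aT=\Lambda^2$,
$$\mathbb EY_0\le\mathbb E\tilde Y_\sigma+\frac{48}T\le2\eta^2+2e^{-\Lambda^2/8}\,\mathbb E|v_T|^2+\frac{48}T\le3\eta^2 .$$
By (12) and Lemma 4.5, the finite relative Fisher information $\mathcal I=\mathbb E|\nabla\log g(X_0)|^2$ therefore satisfies
$$\mathcal I\le13\eta^2+8a\,\mathbb E|X_0|^2 .\tag{14}$$

The density $\pi_\beta$ is $\beta$-strongly log-concave. The logarithmic Sobolev and Talagrand inequalities (Bakry, Gentil and Ledoux, 2014) give
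$$\mathrm{KL}(g\pi_\beta\,\|\,\pi_\beta)\le\frac{\mathcal I}{2\beta},\qquad W_2^2(g\pi_\beta,\pi_\beta)\le\frac{\mathcal I}{\beta^2}.$$
Tilting by a decreasing function of $|x|$ reduces the second moment, so $\mathbb E|X_0|^2\le2D^2+2\mathcal I/\beta^2$. Since $16a/\beta^2\le1/2$, (14) now gives $\mathcal I=O(\eta^2)$.

The relative entropy is thus $O(\Lambda^{-3})$, and $g\pi_\beta$ is within $O(\Lambda^{-3/2})$ of $\pi_\beta$. Finally, the distance from $\pi_\beta$ to $\pi$ is at most $1-\pi[e^{-\beta|x|^2/2}]\le\beta D^2/2\le1/\Lambda$. ∎

**Theorem 4.9.** *There is an absolute constant $C_0$ with the following property. For every $d$, every $\pi\in\mathcal C(0,D)$ and every $\epsilon\in(0,1)$, Algorithm 1 with parameters (3) is a rate-only sampler whose output law is within total variation distance $\epsilon$ of $\pi$. Its cost is $O(\Lambda^{2403})$, where $\Lambda=\lceil C_0D/\epsilon\rceil$.*

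*Proof.* By Propositions 4.4 and 4.8, the error is $O(1/\Lambda)$. Since $D\ge1$, this is at most $\epsilon$ when $C_0$ is large. The stopping rule limits the cost to $O(d\Lambda N)$, and $d\le\Lambda^2$. ∎

## 5. Examples

### 5.1. A rate with many local minima

Let $U(x)=\sum_iu(x_i)$, where $u'(0)=0$ and $u''(s)=\frac34+\frac14\cos20s$. Then $\frac12I\le\nabla^2U\le I$, and $\pi\in\mathcal C(0,\sqrt{2d})$.

On $[-\frac12,\frac12]$, the function $(u')^2-u''$ is at most $-\frac34$ where $\cos20s=1$, and at least $-\frac12$ where $\cos20s=-1$. Hence $\tilde\kappa$ has at least $3^d$ local minima. Theorem 4.9 applies to this target and its rotations without using the product structure.

### 5.2. Ground states of Schrödinger operators

**Corollary 5.1.** *Suppose that $-\frac12\Delta\pi+V\pi=\lambda\pi$ for an unknown $\pi\in\mathcal C(0,D)$ and an unknown $\lambda\in\mathbb R$. Using evaluations of $V$ alone, at cost polynomial in $D/\epsilon$, one can sample $\pi$ to accuracy $\epsilon$, and estimate $\lambda$ within $\epsilon$ with probability at least $4/5$.*

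*Proof.* We have $V=\tilde\kappa+\lambda$, and (2) involves only differences of $\tilde\kappa$. Theorem 4.9 therefore gives the first claim.

Integration by parts gives $\pi[\tilde\kappa]=0$ and
$$\pi[|\nabla U|^4]=\pi[\operatorname{div}(|\nabla U|^2\nabla U)]\le d(d+2).$$
Thus $V$ has mean $\lambda$ and variance at most $d^2$ under $\pi$. Average $V$ over $j=\lceil10d^2/\epsilon^2\rceil$ independent outputs, each of accuracy $1/(10j)$, and apply Chebyshev's inequality. ∎

### 5.3. A nearly Gaussian target whose rate is eventually constant

We now modify the far tail of a Gaussian so that $\tilde\kappa$ becomes constant there, at an arbitrarily small cost in convexity. The final step, hiding a ball from an algorithm, is a standard lower-bound argument.

**Theorem 5.2.** *Let $d\ge3$ and $0<\delta\le1$. There is a family of smooth unimodal targets in $\mathcal C(\delta,D)$, with $D=O(\sqrt{d/\delta})$, such that:*

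1. *each member satisfies $\operatorname{Var}_\pi f\le O(1)\,\pi[|\nabla f|^2]$ for all smooth $f$, and is within $O(e^{-d/2})$ of a Gaussian with identity covariance;*
2. *every rate-only sampler making at most $N$ evaluations has error at least $1-(N+1)4^{1-d}-O(e^{-d/2})$ on some member.*

*Proof.* **Construction.** Put $p=3\sqrt{d/\delta}$ and
$$G(r)=\int_1^\infty e^{-prt}(t^2-1)^{(d-3)/2}dt=r^{2-d}\int_r^\infty e^{-py}(y^2-r^2)^{(d-3)/2}dy .$$
Integration by parts gives $G''+(d-1)G'/r=p^2G$.

Let $q=-G'/G$. The first integral shows that $q$ decreases to $p$. The second integrand is jointly log-concave on $\{0<r<y\}$, so $r^{d-2}G(r)$ is log-concave by Prékopa's theorem. Therefore
$$-\frac{d-2}{r^2}\le q'(r)\le0,\qquad p\le q(r)\le p+\frac{d-2}r .$$

Choose a smooth convex $\Phi$ with $\Phi(s)=s\vee0$ for $|s|\ge1$. Define $u(0)=0$ and
$$u'(r)=r-\Phi(r-q(r)),\qquad\pi_*(x)\propto e^{-u(|x|)} .$$
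Put $r_1=p-1\ge2\sqrt{d/\delta}$. Then $u'(r)=r$ for $r\le r_1$, and $u'(r)=q(r)$ for $r\ge2p$. For all $r>0$,
$$0<\frac{u'(r)}r\le1,\qquad u''=(1-\Phi')+\Phi'q'\in\left[-\frac{d-2}{r^2},\,1\right],$$
where $\Phi'$ is evaluated at $r-q(r)$. These are the eigenvalues of the Hessian of $u(|x|)$. As $u''=1$ for $r\le r_1$, they lie in $[-\delta,1]$. Outside $\mathbb B(2p)$ the density is proportional to $G(|x|)$, so there $\tilde\kappa=p^2/2$.

**Concentration.** Let $\gamma_d$ be the density of the norm of a standard Gaussian vector. It satisfies $\gamma_d(r)=O\big(e^{-(r-\sqrt{d-1})^2/2}\big)$.

The function $r^{d-1}e^{-u(r)}$ is log-concave. Scale it to equal $\gamma_d$ on $[0,r_1]$, where it then has mass at least $3/4$. Its logarithmic derivative at $r_1$ is at most $-1$. Beyond $r_1$, it and $\gamma_d$ are therefore both $O(e^{-r_1^2/8}e^{-(r-r_1)})$. It follows that $\pi_*$ is within $O(e^{-d/2})$ of $\mathcal N(0,I)$. For $X\sim\pi_*$, it also follows that
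$$\mathbb P(|X|>2p)=O(e^{-d/2}),\qquad\operatorname{Var}|X|=O(1),\qquad\mathbb E|X|^2=O(d).$$

A log-concave law on the line has Poincaré constant at most $12$ times its variance (Bobkov, 1999). The unit sphere has Poincaré constant $1/(d-1)$. Following Bobkov (2003), condition on the direction $\vartheta=X/|X|$, which is independent of $|X|$, to obtain
$$\begin{aligned}\operatorname{Var}f(X)&=\mathbb E\operatorname{Var}(f(X)\mid\vartheta)+\operatorname{Var}\mathbb E[f(X)\mid\vartheta]\\&\le\left(12\operatorname{Var}|X|+\frac{\mathbb E|X|^2}{d-1}\right)\mathbb E|\nabla f(X)|^2 .\end{aligned}$$
Take as the family the translates $\pi_\theta(x)=\pi_*(x-8p\theta)$ with $|\theta|=1$. They have second moment $O(d/\delta)$, and the first assertion holds.

**Hiding the centre.** Draw $\theta$ uniformly from the sphere. Run the sampler with every evaluation answered by $p^2/2$. This produces at most $N+1$ points, including the output, all independent of $\theta$. If none lies within $2p$ of $8p\theta$, then the true run on $\pi_\theta$ is identical, and its output misses $8p\theta+\mathbb B(2p)$.

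For fixed $x$, the set $\{\theta:|x-8p\theta|\le2p\}$ is part of the boundary of a convex set contained in a ball of radius $1/4$. By monotonicity of surface area for convex sets, it has probability at most $4^{1-d}$. Hence, for some $\theta$, the output lies in $8p\theta+\mathbb B(2p)$ with probability at most $(N+1)4^{1-d}$. This ball has $\pi_\theta$-mass $1-O(e^{-d/2})$. ∎

These targets are smooth, positive and square integrable, and their rate is a positive constant outside a ball. They therefore satisfy Assumptions 1–3 of McKimm et al. (2022), and need no truncation. Adaptive Restore converges on each of them. Nevertheless, no choice of its parameters that is independent of $\theta$ makes it accurate on all of them with subexponentially many evaluations.

## 6. Discussion

The partial regeneration rate suffices for polynomial-time sampling on $\mathcal C(\delta,D)$ when $\delta=0$, and for no $\delta>0$. A Poincaré inequality, which makes a smooth target tractable for gradient methods, does not change this conclusion.

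The two results have limitations. Theorem 4.9 concerns Algorithm 1, and gives no rate for adaptive Restore itself. Its exponent is presumably far from optimal. Theorem 5.2 does not cover algorithms that receive extra information about the target. In particular, the Laplace pre-transformation used by McKimm et al. would reveal the hidden centre.

It remains open whether a warm start can replace log-concavity for rate-only samplers, and whether the dependence on $1/\epsilon$ can be made polylogarithmic. We also do not know whether the whole chain in Algorithm 1 mixes in polynomial time, since the proof controls only its first particle.
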